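# Limits of root-n inference on causal effects under several dependent competing risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willems, Rutten, Crommen and Van Keilegom (2024) estimate the causal effect of a treatment on one of $K$ dependent event times in a transformed multivariate normal regression model. They derive a root-$n$ limit law at a fixed parameter value. This paper shows that the rate cannot be made uniform over general compact parameter spaces when $K\ge4$. Let the treatment be binary, the regressors bounded and $K=4J+2$. We construct a parameter space, consisting of two closed balls, on which the Fisher information is uniformly nonsingular and almost every parameter is identified. On this space no estimator of the causal effect converges uniformly faster than $n^{-1/(2m)}$, where $m=J^2+J+1$. This is slower than $n^{-8/K^2}$, although the cause of every event is recorded. Confidence intervals of root-$n$ length have asymptotic worst-case coverage at most one half. For $K=4$ we construct a space with the same regularity properties on which the minimax rate is exactly $n^{-1/6}$, when the control function and the laws of the regressors and of administrative censoring are known.

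## 1 Introduction

This paper asks how accurately a treatment effect can be estimated when the event of interest competes with several other events. Consider the effect of job training on the time until employment. A spell of unemployment may also end through a return to school, retirement or drop-out. These times are typically dependent, and only the first is observed.

Willems et al. (2024) treat this problem with a joint regression model for $K$ event times. Each time has its own Yeo–Johnson transformation, the errors are normal with an unspecified covariance matrix, and a control function accounts for confounding. Their Theorem 3 gives a root-$n$ normal limit on a compact parameter space, under regularity conditions that include nonsingular information. The theorem concerns one parameter value at a time. The natural improvement is a uniform version, which would say how many observations suffice whatever the true value is.

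We show that no estimator achieves this improvement. With a binary treatment and four event times, the minimax rate for the causal effect can be $n^{-1/6}$. With $K=4J+2$ event times, there are compact parameter spaces on which it is slower than $n^{-8/K^2}$. Our lower bounds for $10$, $14$ and $18$ event times are $n^{-1/14}$, $n^{-1/26}$ and $n^{-1/42}$. The Fisher information is uniformly nonsingular on these spaces, so standard errors computed from it are of order $n^{-1/2}$ and give no warning.

The examples work as follows. The treatment delays one event and hastens a second by the same amount. The other events then remove subjects in a way that almost exactly cancels the difference. The size of the effect can be estimated at the root-$n$ rate, but the data hardly reveal which of the two events was delayed. Each correlation among the other events can be used to cancel a further term, which is why the order of cancellation is quadratic in $K$.

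### 1.1 Related literature

Tsiatis (1975) showed that competing risks are not identified without restrictions. Nádas (1971) proved identification for a normal pair, and Basu and Ghosh (1978) obtained partial results for three risks. More recent parametric models include those of Deresa and Van Keilegom (2020), Czado and Van Keilegom (2023) and, with a confounded treatment, Crommen et al. (2024). These papers establish identification and pointwise asymptotics. Our study of the Fisher information uses the comparison of tails that is customary in this literature. For independent normal errors with known variance and a recorded cause, Cherapanamjeri et al. (2022) give polynomial finite-sample bounds. We know of no earlier lower bound slower than $n^{-1/2}$ for a regression coefficient in the normal competing risks model with recorded causes.

Three ideas from other areas enter the construction. First, weak probit selection imitates a shift of a normal mean. This causes singular information in sample selection and skew-normal models, where the rate $n^{-1/6}$ is familiar (Lee and Chesher, 1986; Rotnitzky et al., 2000; Hallin and Ley, 2014). Second, Evans (2020) shows that regular models which meet tangentially are hard to tell apart. In our examples, two regular pieces of one model meet in this way. Third, our cancellation of derivatives resembles moment matching for finite mixtures. There the optimal exponent is inversely proportional to the number of components (Heinrich and Kahn, 2018), whereas our bound is inversely proportional to the square of the number of risks.

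### 1.2 Outline

Section 2 specifies the model. Section 3 states the lower bound, its consequences and the matching upper bound for four risks. Section 4 describes the construction. All proofs are in the Supplementary Material at the end.

## 2 The model

### 2.1 Model specification

Let $T^1,\dots,T^K$ be log event times and $C$ a log administrative censoring time, possibly infinite. We observe $Y=\min(T^1,\dots,T^K,C)$, the indicators $\Delta_k=\mathbb 1(Y=T^k)$ and the regressors $D=(\tilde X^\top,Z,V)^\top$. Here $Z$ is the treatment and $V$ the control function. With $X=(1,\tilde X^\top)^\top$, the model of Willems et al. (2024) is
$$\Lambda_{\theta_k}(T^k)=\tau_k+\epsilon_k,\qquad \tau_k=X^\top\beta_k+Z\alpha_k+V\lambda_k,\qquad k=1,\dots,K.\tag{1}$$
For $0<\theta<2$, the Yeo–Johnson transformation is
$$\Lambda_\theta(t)=\frac{(1+t)^\theta-1}{\theta}\quad(t\ge0),\qquad \Lambda_\theta(t)=\frac{1-(1-t)^{2-\theta}}{2-\theta}\quad(t<0).$$
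The causal effect of interest is $\alpha_1$. We assume the following.

- **(A1)** $(\epsilon_1,\dots,\epsilon_K)^\top\sim\mathcal N_K(0,\Sigma)$, with $\Sigma$ positive definite.
- **(A2)** The error vector, $C$ and $D$ are mutually independent.
- **(A3)** $Z\in\{0,1\}$, and $D$ is bounded with a nonsingular covariance matrix.
- **(A4)** The data are $n$ independent copies of $(Y,\Delta_1,\dots,\Delta_K,D)$. The laws of $C$ and $D$ are fixed and known.

Assumption (A4) treats $V$ as observed. The lower bounds therefore also apply when $V$ is estimated in a first step, or when the two laws are unknown.

### 2.2 Useful definitions and distributions

The vector $\eta$ collects all $\beta_k,\alpha_k,\lambda_k,\theta_k$ and the distinct entries of $\Sigma$. Write $P_\eta$ for the law of one observation and $I(\eta)$ for its Fisher information. Let $\pi\eta$ be the parameter obtained by exchanging the labels $1$ and $2$. Total variation distance is denoted by $\mathrm{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

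Let $f_k(t)=f_k(t\mid D;\eta)$ be the conditional sub-density of cause $k$ in the absence of administrative censoring. Put
$$S=P(\tau_j+\epsilon_j>t\text{ for all }j),\qquad \partial_j=\partial/\partial\tau_j,\qquad g_I=\Big(\prod_{j\in I}\partial_j\Big)S .$$
Then $f_k$ equals $\Lambda'_{\theta_k}(t)\,g_k$, with each $\tau_j$ replaced by $\tau_j+t-\Lambda_{\theta_j}(t)$.

A dot denotes differentiation in a direction $\dot\eta$. Plackett's (1954) identity says that a change $\dot\Sigma$ acts on a normal density as $\frac12\sum_{i,j}\dot\Sigma_{ij}\partial_i\partial_j$. Hence, if all $\theta_j=1$ and $t<0$,
$$\dot f_k=\dot\theta_k\chi'g_k+\sum_j(\dot\tau_j-\dot\theta_j\chi)\,\partial_jg_k+\frac12\sum_{i,j}\dot\Sigma_{ij}\,\partial_i\partial_jg_k,\tag{2}$$
where $\chi(t)=\partial_\theta\Lambda_\theta(t)|_{\theta=1}=u\log u-u+1$ and $u=1-t$.

Finally, fix $t_0<t_1<0$ with $P(C>t_1)>0$, and a compact box $\mathcal D$ whose interior contains the support of $D$. Define
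$$\Psi_k(\eta)(t,d)=P_\eta(t_0<Y\le t,\ \Delta_k=1,\ D\le d),$$
an element of $L^2([t_0,t_1]\times\mathcal D)$. Let $\Psi=(\Psi_1,\dots,\Psi_K)$, and let $\hat\Psi$ be its empirical version.

## 3 Model identification and rates of estimation

### 3.1 The lower bound

**Theorem 1.** *Assume (A1)–(A4). Let $K=4$ and $m=3$, or let $K=4J+2$ and $m=J^2+J+1$ for an integer $J\ge1$. There is a parameter space $\mathcal H$, the union of two disjoint closed balls of full dimension, and a subset $\mathcal H_0$ of its interior with $\mathcal H\setminus\mathcal H_0$ of Lebesgue measure zero, such that:*

1. *The smallest eigenvalue of $I(\eta)$ is bounded away from zero on $\mathcal H$.*
2. *If $\eta\in\mathcal H_0$, $\eta'\in\mathcal H$ and $P_\eta=P_{\eta'}$, then $\eta=\eta'$.*
3. *For every $\zeta>0$ there is a $c>0$ such that, for every $n$, some $\eta_+,\eta_-\in\mathcal H_0$ satisfy*
$$\alpha_1(\eta_+)\ge cn^{-1/(2m)},\qquad \alpha_1(\eta_-)\le-cn^{-1/(2m)},\qquad \mathrm{TV}(P_{\eta_+}^n,P_{\eta_-}^n)\le\zeta .$$

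For $K=4J+2$ we have $m>K^2/16$, so the rate is slower than $n^{-8/K^2}$. The constants may depend on $K$ and on the laws of $C$ and $D$.

The centres of the two balls have different covariance matrices and the same observed law. Thus the identification statement of Willems et al. (2024, Theorem 1) requires an exceptional set. This alone gives no bound for the causal effects, which are zero at both centres. The parameters $\eta_\pm$ are identified in $\mathcal H$.

For every other $K\ge5$, part 3 holds with $\eta_\pm$ in a fixed compact set, and with the value of $m$ belonging to the largest smaller $K$ covered by the theorem (Section C.1). We make no claim for $K\le3$, which includes the simulations and the application of Willems et al.

### 3.2 Consequences for inference

**Corollary 1.** *In the setting of Theorem 1:*

1. *For every estimator $\hat\alpha_1$ and every $n$, there is an $\eta\in\mathcal H_0$ with $|\alpha_1|\ge cn^{-1/(2m)}$ under which $\hat\alpha_1$ has the sign of $\alpha_1$ with probability at most $(1+\zeta)/2$.*
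2. *If intervals $\mathrm{CI}_n$ have length $o_P(n^{-1/(2m)})$ uniformly over $\mathcal H_0$, then*
$$\limsup_{n\to\infty}\ \inf_{\eta\in\mathcal H_0}P_\eta^n(\alpha_1\in \mathrm{CI}_n)\le\tfrac12 .$$

By part 1 of Theorem 1, the second statement covers every Wald interval based on $I(\hat\eta)^{-1}$ with $\hat\eta\in\mathcal H$, at any fixed nominal level.

### 3.3 Attainable rates

Let $\hat\eta$ be a measurable minimizer of $\|\hat\Psi-\Psi(\eta)\|$ over $\mathcal H$.

**Theorem 2.** *The space $\mathcal H$ of Theorem 1 can be chosen so that*
$$\sup_{\eta\in\mathcal H}\mathbb E_\eta\min\big(\|\hat\eta-\eta\|,\|\hat\eta-\pi\eta\|\big)=O(n^{-1/2})$$
*and, when $K=4$,*
$$\inf_{\hat\alpha_1}\sup_{\eta\in\mathcal H}\mathbb E_\eta|\hat\alpha_1-\alpha_1|\asymp n^{-1/6}.$$
*The latter rate is attained by $\alpha_1(\hat\eta)$.*

The unordered pair $\{\alpha_1,\alpha_2\}$ is therefore estimable at the usual rate. All of the loss comes from assigning the two effects to the two causes. We do not prove that the exponent in Theorem 1 is optimal for $K>4$.

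## 4 Construction of the parameter space

Let $K=2L+2$. A *configuration* consists of vectors $w,c_0,c_1\in\mathbb R^L$ and a positive definite correlation matrix $R$. For $z\in\{0,1\}$ and $\xi\sim\mathcal N_L(c_z,R)$, define
$$p_z(x)=P(\xi_j+xw_j>0\text{ for all }j),\qquad \kappa_z=(\log p_z)'(0).$$
For odd $m\ge3$, call the configuration *balanced to order $m$* if $\kappa_0\ne\kappa_1$ and
$$(\log p_z)^{(r)}(0)=0\qquad\text{for } z=0,1\text{ and all odd } r\text{ with }3\le r<m .$$

Fix $v_1,\dots,v_L>0$ and a small real number $\delta$. Given $D$ with $Z=z$, take independent variables
$$U_1\sim\mathcal N(\delta\kappa_z,1),\qquad U_2\sim\mathcal N(-\delta\kappa_z,1),\qquad \xi,\xi'\sim\mathcal N_L(c_z,R).$$
For $j=1,\dots,L$, put
$$U_{2+j}=\frac{v_jU_1+\delta w_jU_2+\xi_j}{v_j+\delta w_j},\qquad U_{2+L+j}=\frac{v_jU_2-\delta w_jU_1+\xi'_j}{v_j-\delta w_j}.\tag{3}$$
Set $T^k=\tilde X^\top b+V\lambda+U_k$, with arbitrary fixed $b$ and $\lambda$.

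The conditional covariance matrix is positive definite and does not depend on $D$. Since $Z$ is binary, the conditional means are affine in $D$. This is therefore model (1) with all $\theta_k=1$. We call its parameter $\eta^\delta$. It is continuous in $\delta$, and
$$\alpha_1(\eta^\delta)=-\alpha_2(\eta^\delta)=\delta(\kappa_1-\kappa_0).\tag{4}$$

**Lemma 1.** *If the configuration is balanced to order $m$, then $H(P_{\eta^\delta},P_{\pi\eta^\delta})=O(|\delta|^m)$ as $\delta\to0$.*

For $K=4$ we take $L=1$, $w=R=1$, $c_0=0$ and $c_1=1$. This configuration is balanced to order $3$, because $\kappa_z=\phi(c_z)/\Phi(c_z)$. Higher orders come from the next lemma.

**Lemma 2.** *Let $L=2J$ and $w=(\mathbf 1_J,-\mathbf 1_J)$. There are $c_0^*,c_1^*\in\mathbb R^L$ such that every neighbourhood of $(c_0^*,c_1^*,I_L)$ contains a triple $(c_0,c_1,R)$ that is balanced to order $J^2+J+1$.*

The causes $3,\dots,K$ alone determine the whole parameter near $\eta^0$.

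**Lemma 3.** *Let $K$ and $m$ be as in Theorem 1. One can choose $v$ and a configuration balanced to order $m$ (the one above if $K=4$) such that the derivative of $(\Psi_3,\dots,\Psi_K)$ at $\eta^0$ is injective.*

We take $\mathcal H=B\cup\pi B$, where $B$ is a small closed ball around $\eta^0$. For four risks, the cancellation in this ball is never of order higher than three.

**Lemma 4.** *Let $K=4$, with the choices of Lemma 3. Let $\bar\pi$ exchange the labels $1$ and $2$ and also the labels $3$ and $4$. There is a constant $M$ such that, near $\eta^0$,*
$$\|\eta-\bar\pi\eta\|^3\le M\|\Psi_1(\eta)-\Psi_2(\eta)\| .$$

## Supplementary Material

## A Cancellation of the treatment effect

### A.1 Proof of Lemma 1

Fix $D$, drop the subscript $z$, and translate time by $\tilde X^\top b+V\lambda$. Put
$$G(y)=P(\xi_j+v_jy>0\text{ for all }j),\qquad \varrho(x)=\{e^{-\kappa x}p(x)\}^{1/2}.$$

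Suppose that $U_1=t$ and $U_2=t+y$ with $y>0$. By (3), the other times exceed $t$ exactly when $\xi_j+\delta w_jy>0$ and $\xi_j'+v_jy>0$ for all $j$. This has probability $p(\delta y)G(y)$. If instead $U_2=t$ and $U_1=t+y$, the probability is $G(y)p(-\delta y)$. Since
$$\phi(t\mp\delta\kappa)\,\phi(t+y\pm\delta\kappa)=\phi(t)\phi(t+y)\,e^{\mp\delta\kappa y-\delta^2\kappa^2},$$
we obtain
$$f_1(t)=e^{-\delta^2\kappa^2}\int_0^\infty\phi(t)\phi(t+y)G(y)\,\varrho(\delta y)^2\,dy .$$
The same formula with $\varrho(-\delta y)$ gives $f_2$.

All odd derivatives of $\log\varrho$ of order below $m$ vanish at zero. Also $\varrho(x)\le e^{|\kappa x|/2}$. Hence there is an $M$ with
$$|\varrho(x)-\varrho(-x)|\le M|x|^me^{|\kappa x|/2}\qquad\text{for all }x.$$
The reverse triangle inequality in $L^2(dy)$ now gives, for small $\delta$,
$$\int(\sqrt{f_1}-\sqrt{f_2})^2dt\le M^2\delta^{2m}\int\!\!\int_0^\infty\phi(t)\phi(t+y)\,y^{2m}e^{|\kappa|y}\,dy\,dt=O(\delta^{2m}).$$

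Passing from $\eta^\delta$ to $\pi\eta^\delta$ exchanges $f_1$ and $f_2$ and leaves the other sub-densities unchanged. Without administrative censoring, the conditional squared Hellinger distance is therefore twice the left-hand side. Independent censoring cannot increase it. Averaging over $D$ completes the proof. ∎

### A.2 Proof of Lemma 2

Put $N=J(J+1)/2$, so that $J^2+J+1=2N+1$. Consider the smooth map
$$\mathcal J(c_0,c_1,R)=\big((\log p_z)^{(r)}(0):\ z=0,1,\ \ r=1,3,\dots,2N-1\big)\in\mathbb R^{2N}.$$
If $R=I_L$ and $c_z=(a^z,a^z)$ with $a^z\in\mathbb R^J$, then both functions $p_z$ are even, so $\mathcal J=0$.

It suffices to find $a^0,a^1$ for which the derivative of $\mathcal J$ at this point is onto. The image of every neighbourhood then contains a vector whose only nonzero entry is $\kappa_1$.

**The Jacobian.** We vary the first $J$ entries of each $c_z$, and the correlations $R_{ij}$ and $R_{i,J+j}$ for $i<j\le J$. These are $2J+J(J-1)=2N$ coordinates. Write $\psi=\phi/\Phi$. By Plackett's identity, the corresponding derivatives of $\log p_z(x)$ are
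$$\psi(a_i+x),\qquad \psi(a_i+x)\psi(a_j+x),\qquad \psi(a_i+x)\psi(a_j-x),\tag{5}$$
with $a=a^z$.

For each function in (5), form the column of its derivatives of orders $1,3,\dots,2N-1$ at $x=0$. There are $J$ *single* columns and $J(J-1)$ *pair* columns. If $A$ consists of half of the pair columns, let $M_A(a)$ be the $N\times N$ determinant formed by $A$ and the single columns. The entries of $c_z$ affect only $p_z$. Laplace expansion therefore gives the Jacobian determinant as
$$\sum_A\pm M_{A^c}(a^0)\,M_A(a^1).\tag{6}$$

**The minors.** As $y\to\infty$, we have $\psi^{(r)}(y)\sim(-y)^r\psi(y)$. Replace $a$ by $ya$, where $a$ has positive entries. By Leibniz's rule, the entry of order $r$ in a column is
$$\omega\,\{(-y\nu)^r+o(y^r)\}.$$
For the three functions in (5), the *node* $\nu$ is $a_i$, $a_i+a_j$ and $a_i-a_j$ respectively. The *weight* $\omega$ is $\psi(ya_i)$ for a single column and $\psi(ya_i)\psi(ya_j)$ for a pair column.

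Let $\omega_A(y)$ be the product of the weights of the columns of $M_A$. Vandermonde's formula gives
$$M_A(ya)=\pm y^{N^2}\omega_A(y)\{V_A(a)+o(1)\},\qquad V_A=\prod_k\nu_k\prod_{k<l}(\nu_l^2-\nu_k^2).$$
The nodes are nonzero linear forms in $a$, and no two agree up to sign. Thus $V_A$ is a nonzero polynomial, and the analytic function $M_A$ is not identically zero. Fix $a^0$ such that $M_A(a^0)\ne0$ for every $A$.

**The leading term.** Restrict $a$ to an open set of positive vectors on which the numbers $a_i^2+a_j^2$, $i<j$, have a fixed strict order. Put $a^1=ya$. The weight $\omega_A(y)$ has the largest order when $A$ consists of the pair columns with the smallest values of $a_i^2+a_j^2$. All other weights are negligible in comparison.

The two columns of a pair have equal weight. So there is either one leading set, or two leading sets $A_+$ and $A_-$ of equal weight. In the second case they differ only in containing the node $a_i+a_j$ or the node $a_i-a_j$, for one pair $(i,j)$. Then
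$$\frac{V_{A_+}}{V_{A_-}}=\pm\frac{Q(a_i+a_j)}{Q(a_i-a_j)},\qquad Q(x)=x\prod_\nu(x^2-\nu^2),$$
where the product runs over the common nodes.

The numerator has the factor $a_i+2a_j$, which comes from $\nu=a_j$. The denominator does not, because the only common nodes that involve no third index are $a_i$ and $a_j$. Hence $V_{A_+}$ and $V_{A_-}$ are not proportional.

In both cases, the leading coefficient of (6) is a nonzero polynomial in $a$. Choose $a$ where it does not vanish, and then take $y$ large. ∎

## B Local behaviour of the model

The sub-densities are jointly real-analytic in $(t,d,\eta)$ for $t<0$, and $[t_0,t_1]\times\mathcal D$ is compact. Hence $\Psi$ is real-analytic. If a Taylor coefficient of $\Psi_k$ along an analytic curve vanishes, then the same coefficient of $f_k$ vanishes on $[t_0,t_1]$ for almost every $D$. By analyticity in $t$, it vanishes for all $t<0$. The same applies to $\Psi_1-\Psi_2$ and $f_1-f_2$.

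All limits in $t$ below are taken as $t\to-\infty$, with $D$ fixed.

### B.1 Proof of Lemma 3

Let $N_1=\{3,\dots,L+2\}$, $N_2=\{L+3,\dots,K\}$ and $N_*=N_1\cup N_2$. At $\eta^0$, the blocks $\{1\}\cup N_1$ and $\{2\}\cup N_2$ are independent and identically distributed given $D$. Moreover, $T^{2+j}-T^1=\xi_j/v_j$ is independent of $T^1$.

Let $P(\mu)$ be the probability that a normal vector with mean $\mu$ and covariances $R_{ij}/(v_iv_j)$ has only positive entries. Its partial derivatives are written $P_j$ and $P_{jk}$, with indices in either $N_1$ or $N_2$. They are evaluated at $\mu=(c_{z,j}/v_j)_j$. Note that $P>0$ and $P_j>0$. Put $q_I=\mathbf 1^\top\Sigma_I^{-1}\mathbf 1$, where $\Sigma_I$ is the principal submatrix indexed by $I$.

**Choice of the parameters.** We require four conditions at $\eta^0$.

- **(R1)** $\Sigma_I^{-1}\mathbf 1$ has positive entries for $I\subset N_*$ with $1\le|I|\le3$.
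- **(R2)** $q_I<q_{I'}<1$ for $I,I'\subset N_*$ with $1\le|I|<|I'|\le3$.
- **(R3)** For each $k\in N_*$, the numbers $q_{\{k,j\}}$, $j\in N_*\setminus\{k\}$, are distinct.
- **(R4)** The Hessian of $\log P$ is nonsingular for $z=0,1$.

First let $R=I_L$. If $I$ lies in one $N_i$ and $x$ is the sum of the corresponding $v_j^2$, then $\Sigma_I^{-1}\mathbf 1$ has entries $v_j^2/(1+x)$, and $q_I=x/(1+x)$. The contributions of the two blocks to $q_I$ add.

Take all $v_j^2$ in $(0.010,0.011)$. Then (R1) holds, and (R2) follows from $0.0096|I|<q_I<0.011|I|$. The quantities in (R3) are different rational functions of $v$, so (R3) holds for generic $v$. Condition (R4) holds because $(\log\Phi)''<0$.

All four conditions are open. By Lemma 2 they therefore hold for some balanced configuration when $L=2J$. For $L=1$ no perturbation is needed.

**Tails.** The function $g_I$ is the density of $(T^j)_{j\in I}$ at $t\mathbf 1$, multiplied by the conditional probability that the other times exceed $t$. Thus $g_I\le\exp\{-q_It^2/2+O(|t|)\}$. Also, $q_I$ is nondecreasing in $I$, and $q_I\ge1$ if $I$ contains $1$ or $2$.

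Let $I\subset N_*$ with $1\le|I|\le2$, and let $i\notin I$. The difference between $t$ and the conditional mean of $T^i$ has slope $1-\Sigma_{iI}\Sigma_I^{-1}\mathbf 1$. For $i\in N_*$ this is a positive multiple of $(\Sigma_{I\cup\{i\}}^{-1}\mathbf 1)_i$. For $i\in\{1,2\}$ it equals $1-q_{I\cap N_i}$. Both are positive, so the conditional probability tends to one and
$$\log g_I\sim-q_It^2/2\qquad(I\subset N_*,\ 1\le|I|\le2).\tag{7}$$

For any $I$ and $j\notin I$, we have $\partial_jg_I=g_{I\cup\{j\}}$. For $j\in I$, the product rule gives
$$\partial_jg_I=\ell_{j,I}\,g_I+\sum_{i\notin I}b_i\,g_{I\cup\{i\}},\qquad \ell_{j,I}(t)=\big[\Sigma_I^{-1}(t\mathbf 1-\tau_I)\big]_j,\tag{8}$$
with constants $b_i$.

Now suppose that $\dot\Psi_k=0$ for all $k\in N_*$. For almost every $D$, we then have $\dot f_k(t)=0$ for these $k$ and all $t<0$.

**Step 1: the parameters of $N_*$.** Let $k\in N_*$ and $\ell=(t-\tau_k)/\Sigma_{kk}$. By (2) and (8), $\dot f_k$ equals
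$$\Big\{\dot\theta_k\chi'+(\dot\tau_k-\dot\theta_k\chi)\ell+\tfrac12\dot\Sigma_{kk}(\ell^2-\Sigma_{kk}^{-1})\Big\}g_k$$
plus terms $g_I$, $I\supsetneq\{k\}$, with polynomially bounded coefficients. By (7) and (R2), the expression in braces tends to zero. Its terms of orders $t^2\log|t|$, $t^2$ and $t$ give in turn $\dot\theta_k=\dot\Sigma_{kk}=\dot\tau_k=0$.

As this holds for every index in $N_*$, what remains of $\dot f_k$ is
$$\sum_{j\in N_*\setminus\{k\}}\dot\Sigma_{kj}\,\ell_{k,\{k,j\}}\,g_{\{k,j\}}$$
plus terms in which $I$ contains $1$, $2$ or three elements of $N_*$. By (R1), each $\ell_{k,\{k,j\}}$ has nonzero slope. By (7), (R2) and (R3), the functions in the displayed sum have distinct orders and dominate the other terms. Hence $\dot\Sigma_{kj}=0$ for $k,j\in N_*$.

**Step 2: the remaining parameters.** Write $S=S_1S_2$ according to the two blocks, and $e_j=\partial_jS_i$ for $j\in N_i$. We have
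$$\partial_iS_i=\phi(t-\tau_i)\,P(\tau_{N_i}-\tau_i\mathbf 1),\qquad i=1,2.\tag{9}$$
At $\eta^0$ we have $\tau_1=\tau_2$. Put $\bar t=t-\tau_1$ and $\varphi=\phi(\bar t)$. For $k\in N_1$, (2) and (9) give
$$\frac{\dot f_k}{\varphi}=S_2\Big\{(\dot\tau_1-\dot\theta_1\chi)P_k+\tfrac12\dot\Sigma_{11}\Big(\bar tP_k-\sum_{j\in N_1}P_{jk}\Big)+\sum_{j\in N_1}\dot\Sigma_{1j}P_{jk}\Big\}+o(1).$$
Since $S_2\to1$, it follows that $\dot\theta_1=\dot\Sigma_{11}=0$ and
$$\dot\tau_1P_k+\sum_{j\in N_1}\dot\Sigma_{1j}P_{jk}=0,\qquad k\in N_1.\tag{10}$$
The same conclusions hold for the second block.

Put $A_i=\dot\tau_iP+\sum_{j\in N_i}\dot\Sigma_{ij}P_j$. For $k\in N_1$, the equation $\dot f_k/\varphi=0$ now reads exactly
$$P_k\sum_{j\in N_2}\dot\Sigma_{1j}e_j+P\sum_{j\in N_1}\dot\Sigma_{2j}\,\partial_je_k+A_2e_k+\dot\Sigma_{12}PP_k\varphi=0.\tag{11}$$

By (7) and (R3), the functions $e_j$, $j\in N_2$, have distinct Gaussian rates of decay. One of them equals $e_k$. By (R2), each of them dominates $\varphi$, the functions $\partial_je_k$ with $j\ne k$, and $\partial_ke_k-\ell e_k$. So the coefficient of $te_k$ in (11), which is $P\dot\Sigma_{2k}/\Sigma_{kk}$, must vanish.

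Thus $\dot\Sigma_{2k}=0$ for all $k\in N_1$. By symmetry, $\dot\Sigma_{1j}=0$ for all $j\in N_2$. Equation (11) then gives $A_2=\dot\Sigma_{12}=0$, and likewise $A_1=0$.

Substituting $A_1=0$ in (10) shows that $(\dot\Sigma_{1j})_{j\in N_1}$ lies in the kernel of the Hessian of $\log P$. It is zero by (R4), and then $\dot\tau_1=0$. The second block is treated in the same way.

We have shown that $\dot\Sigma=0$, that all $\dot\theta_k=0$, and that all $\dot\tau_k=0$ almost surely. By (A3), $\dot\eta=0$. ∎

### B.2 Proof of Lemma 4

We use the curve selection lemma (Łojasiewicz, 1965). It states that if a point lies in the closure of a set defined by finitely many real-analytic inequalities, then some real-analytic curve starts at that point and lies in the set for all small $s>0$.

Suppose that the lemma fails. Then $(\eta^0,0)$ lies in the closure of
$$\big\{(\eta,x):\ \|\Psi_1(\eta)-\Psi_2(\eta)\|^2<x\,\|\eta-\bar\pi\eta\|^6\big\}.$$
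Note that $\bar\pi\eta^0=\eta^0$. We obtain an analytic curve $\eta(s)$ with $\eta(0)=\eta^0$ and an integer $r\ge1$ such that
$$\eta(s)-\bar\pi\eta(s)=s^r\dot\eta+O(s^{r+1}),\qquad \dot\eta\ne0,\qquad\bar\pi\dot\eta=-\dot\eta,$$
and such that $\|\Psi_1-\Psi_2\|=o(s^{3r})$ along the curve. Since $f_2(\cdot\,;\eta)=f_1(\cdot\,;\bar\pi\eta)$, for almost every $D$ and all $t<0$ we have
$$f_1(t;\eta(s))-f_1(t;\bar\pi\eta(s))=O(s^{3r+1}).\tag{12}$$

**Step 1: the direction $\dot\eta$.** The coefficient of $s^r$ in (12) gives $\dot f_1=0$. Antisymmetry gives $\dot\Sigma_{12}=\dot\Sigma_{34}=0$ and $\dot\Sigma_{23}=-\dot\Sigma_{14}$. It also shows that the components of $\dot\eta$ for the block $\{2,4\}$ are the negatives of those for $\{1,3\}$.

In the notation of Section B.1, $P=\Phi(v\mu)$ with $\mu=c_z/v\ge0$, and $P''=-v^2\mu P'$. Also $\Sigma_{33}=1+v^{-2}$. Equations (2), (8) and (9) give
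$$\dot f_1/\varphi=\Pi\,S_2+\Xi\,e_4+O(t^2\varphi),$$
where
$$\begin{aligned}\Pi={}&\dot\theta_1\chi'P+(\dot\tau_1-\dot\theta_1\chi)(\bar tP-P')+(\dot\tau_3-\dot\theta_3\chi)P'\\&+\tfrac12\dot\Sigma_{11}\{(\bar t^2-1)P-2\bar tP'+P''\}+\dot\Sigma_{13}(\bar tP'-P'')+\tfrac12\dot\Sigma_{33}P'',\\[3pt] \Xi={}&\dot\Sigma_{14}(\bar tP-P')-P\Big\{\dot\tau_3-\dot\theta_3\chi+\dot\Sigma_{33}\frac{\bar t-\mu}{2\Sigma_{33}}\Big\}.\end{aligned}$$

Both are polynomials in $u=1-t$ and $\log u$. A nonzero polynomial of this kind cannot tend to zero. We have $S_2\to1$, while $e_4$ and $\varphi/e_4$ decay faster than any power of $|t|$. Therefore $\Pi=0$, and then $\Xi=0$.

Comparing coefficients yields $\dot\theta_1=\dot\Sigma_{11}=\dot\theta_3=0$ and
$$\dot\tau_1=-\dot\Sigma_{13}P'/P,\qquad \dot\Sigma_{33}=2\Sigma_{33}\dot\Sigma_{14},\qquad \dot\tau_3=\dot\Sigma_{14}(\mu-P'/P).$$
The constant term of $\Pi$ then gives
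$$(\dot\Sigma_{13}-\dot\Sigma_{14})\,(P'/P+v^2\mu)\,P'=0,$$
so $\dot\Sigma_{13}=\dot\Sigma_{14}$. If this common value were zero, (A3) would imply $\dot\eta=0$. Hence
$$\dot\Sigma_{13}\ne0,\qquad \dot\Sigma_{11}=\dot\theta_1=\dot\theta_3=0.\tag{13}$$

**Step 2: removing the second block.** Let $\sigma_k^2=\Sigma_{kk}$, $\rho=\Sigma_{13}/(\sigma_1\sigma_3)$ and $h_k=(\Lambda_{\theta_k}(t)-\tau_k)/\sigma_k$. If causes $2$ and $4$ are deleted, the sub-density of cause $1$ is
$$F=\frac{\Lambda_{\theta_1}'(t)}{\sigma_1}\,\phi(h_1)\,\Phi\Big(\frac{\rho h_1-h_3}{\sqrt{1-\rho^2}}\Big).$$
Thus $F-f_1=\Lambda'_{\theta_1}\sigma_1^{-1}\phi(h_1)Q$, where
$$Q=P\big(T^3>t,\ \min(T^2,T^4)\le t\ \big|\ T^1=t\big).$$

At $\eta^0$, $Q$ decays at a Gaussian rate. For general $\eta$, it is the probability of a fixed union of orthants under a trivariate normal law. The covariance of this law does not depend on $t$, and the $\eta$-derivatives of its mean grow polynomially in $|t|$. Differentiation under the integral and the Cauchy–Schwarz inequality bound each derivative of $Q$ at $\eta^0$ by a polynomial times $Q^{1/2}$. Hence every $\eta$-derivative of $F-f_1$ at $\eta^0$ is $o(\varphi)$.

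Next write
$$\Lambda_\theta(t)=\frac{1-ue^{(1-\theta)l}}{2-\theta},\qquad \Lambda'_\theta(t)=e^{(1-\theta)l},\qquad l=\log u .$$
These formulas define $F(u,l;\eta)$ for independent real variables $u$ and $l$. At $\eta^0$, the argument of $\Phi$ is the constant $c_z$. Every $\eta$-derivative of $F$ at $\eta^0$ is therefore $\varphi$ times a polynomial in $(u,l)$.

Consider the Taylor coefficients of order at most $3r$ of $\{F(\eta(s))-F(\bar\pi\eta(s))\}/\varphi$. By (12), they tend to zero along $l=\log u$, so they are zero polynomials. Since $F>0$, the analytic function
$$\log F(u,l;\eta(s))-\log F(u,l;\bar\pi\eta(s))\tag{14}$$
is divisible by $s^{3r+1}$.

**Step 3: the cubic term.** Take a value of $D$ with $Z=0$, and put $l=0$. Then $h_1$ is affine in $u$. The argument of $\Phi$ is $a(\eta)+b(\eta)u$, where $a(\eta^0)=b(\eta^0)=0$ and
$$b(\eta)=\frac{1}{\sigma_3\sqrt{1-\rho^2}}\Big\{\frac1{2-\theta_3}-\frac{\Sigma_{13}}{(2-\theta_1)\Sigma_{11}}\Big\}.$$
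Write $a,b$ for the values at $\eta(s)$, and $a_*,b_*$ for those at $\bar\pi\eta(s)$. Then $a-a_*=O(s^r)$, and (13) gives $|b-b_*|\asymp s^r$.

Let $\gamma=(\log\Phi)'''$, so that $\gamma(0)=\sqrt{2/\pi}\,(4/\pi-1)\ne0$. Differentiating (14) three times in $u$ at $u=0$ gives
$$\gamma(a)b^3-\gamma(a_*)b_*^3=O(s^{3r+1}).\tag{15}$$
On the other hand,
$$|b^3-b_*^3|\ge\tfrac12|b-b_*|(b^2+b_*^2),\qquad \{\gamma(a)-\gamma(a_*)\}b_*^3=O(s^r|b_*|^3).$$
Since $b_*\to0$, the left-hand side of (15) is, in absolute value, at least a positive multiple of $s^r(b^2+b_*^2)$. This is at least a positive multiple of $s^{3r}$, which contradicts (15). ∎

## C Proofs of the main results

### C.1 Proof of Theorem 1

Make the choices of Lemma 3 and write $\Psi_*=(\Psi_3,\dots,\Psi_K)$. Its derivative is continuous, and it is injective at $\eta^0$. Hence there are a closed ball $B$ around $\eta^0$ and a constant $M$ such that, for $\eta,\eta'\in B$ and all directions $\dot\eta$,
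$$\|\dot\eta\|\le M\|\dot\Psi_*(\eta)\|,\qquad \|\eta-\eta'\|\le M\|\Psi_*(\eta)-\Psi_*(\eta')\|.\tag{16}$$
At $\eta^0$ we have $\Sigma_{13}=1$ and $\Sigma_{23}=0$. So $B$ and $\pi B$ are disjoint if $B$ is small. Put $\mathcal H=B\cup\pi B$.

**Part 1.** The value $\dot\Psi_k(t,d)$ is the expectation of an indicator times the score in the direction $\dot\eta$. Its square is therefore at most $\dot\eta^\top I(\eta)\dot\eta$. The claim follows on $B$ from (16), and on $\pi B$ by relabelling.

**Part 2.** Since $\Psi_*(\pi\eta)=\Psi_*(\eta)$, inequality (16) gives
$$\min\big(\|\eta'-\eta\|,\|\eta'-\pi\eta\|\big)\le M\|\Psi(\eta)-\Psi(\eta')\|,\qquad \eta,\eta'\in\mathcal H.\tag{17}$$
Thus $P_\eta=P_{\eta'}$ with $\eta'\neq\eta$ forces $\eta'=\pi\eta$, and hence $\Psi_1(\eta)=\Psi_2(\eta)$. Let $\mathcal H_0$ be the set of interior points at which $\Psi_1\ne\Psi_2$. It is invariant under $\pi$.

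If only the intercept of $T^1$ is varied at $\eta^0$, then (9) gives
$$\dot f_1=\varphi\Big(\bar tP-\sum_jP_j\Big)S_2,\qquad \dot f_2=\varphi^2P^2 .$$
These functions differ, so the analytic function $\|\Psi_1-\Psi_2\|^2$ is not identically zero on $B$. Its zero set has Lebesgue measure zero, and so has $\mathcal H\setminus\mathcal H_0$.

**Part 3.** Take $|\delta|=c'n^{-1/(2m)}$, with $\delta(\kappa_1-\kappa_0)>0$. We use the inequality $\mathrm{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$ (see Tsybakov, 2009, Section 2.4). By Lemma 1, if $c'$ is small enough, then for every $n$ the point $\eta^\delta$ is interior to $B$ and
$$\mathrm{TV}(P^n_{\eta^\delta},P^n_{\pi\eta^\delta})\le\zeta/2 .$$
By (4), the values of $\alpha_1$ at these two parameters are $\pm c'|\kappa_1-\kappa_0|n^{-1/(2m)}$.

The set $\mathcal H_0$ is dense in $\mathcal H$, and $P_\eta$ is continuous in total variation by Scheffé's lemma. Choose $\eta_+\in\mathcal H_0$ close enough to $\eta^\delta$, and put $\eta_-=\pi\eta_+$. The claim holds with $c=c'|\kappa_1-\kappa_0|/2$. ∎

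For the other values of $K$ mentioned in Section 3.1, add independent standard normal event times to the construction. This multiplies $f_1$ and $f_2$ by the same function, which is bounded by one. Lemma 1 and (4) remain valid, and we take $\eta_+=\eta^\delta$ and $\eta_-=\pi\eta^\delta$.

### C.2 Proof of Corollary 1

Write $P_\pm=P^n_{\eta_\pm}$. Part 1 follows from
$$P_+(\hat\alpha_1>0)+P_-(\hat\alpha_1<0)\le1+\zeta .$$
An interval that contains both $\alpha_1(\eta_+)$ and $\alpha_1(\eta_-)$ has length at least $2cn^{-1/(2m)}$. Hence
$$P_+\big(\alpha_1(\eta_+)\in\mathrm{CI}_n\big)+P_-\big(\alpha_1(\eta_-)\in\mathrm{CI}_n\big)\le1+\zeta+P_+\big(|\mathrm{CI}_n|\ge2cn^{-1/(2m)}\big).$$
Letting $n\to\infty$ and then $\zeta\to0$ proves part 2. ∎

### C.3 Proof of Theorem 2

The estimator $\hat\Psi$ is unbiased, and each of its components has pointwise variance at most $1/n$. Also $\|\Psi(\hat\eta)-\Psi(\eta)\|\le2\|\hat\Psi-\Psi(\eta)\|$. Thus
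$$\sup_{\eta\in\mathcal H}\mathbb E_\eta\|\Psi(\hat\eta)-\Psi(\eta)\|=O(n^{-1/2}),\tag{18}$$
and the first claim follows from (17).

Let $K=4$, and choose $B$ small enough for Lemma 4 to hold on it. Then $|\alpha_1-\alpha_2|^3\le M\|\Psi_1-\Psi_2\|$ on $B$, and also on $\pi B$ by relabelling.

Take $\eta,\eta'\in\mathcal H$ and put $x=\|\Psi(\eta)-\Psi(\eta')\|$. By (17), $\eta'$ is within $O(x)$ of either $\eta$ or $\pi\eta$. In the first case, $|\alpha_1(\eta')-\alpha_1(\eta)|=O(x)$.

In the second case, $|\alpha_1(\eta')-\alpha_2(\eta)|=O(x)$. Since $\Psi$ is Lipschitz on $\mathcal H$, we also have $\|\Psi(\pi\eta)-\Psi(\eta)\|=O(x)$. Hence $\|\Psi_1(\eta)-\Psi_2(\eta)\|=O(x)$, and so $|\alpha_1(\eta)-\alpha_2(\eta)|=O(x^{1/3})$.

As $x$ is bounded, both cases give $|\alpha_1(\eta')-\alpha_1(\eta)|=O(x^{1/3})$ uniformly on $\mathcal H$. By (18) and Jensen's inequality, $\alpha_1(\hat\eta)$ has maximal risk $O(n^{-1/6})$. The matching lower bound is part 1 of Corollary 1 with $\zeta=1/2$. ∎
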